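# MINIMAX ESTIMATION OF THE MEAN STATE OF A FINITE LOT OF QUANTUM SYSTEMS

Claude

*Autonomous unpublished manuscript*

From a lot of $N$ quantum systems of fixed dimension, $n$ are measured jointly and destroyed, and the mean state of the others is estimated with squared Hilbert–Schmidt error. We find the minimax risk to second order as $n\to\infty$, uniformly in $N>n$. The units may be in different states and, in the prediction form of the problem, arbitrarily entangled. If $n/N$ stays away from 0 and 1, the risk differs by $O(n^{-7/4})$ from Rutkowska's minimax risk for the multivariate hypergeometric distribution with suitable sampling costs. If $N-n=O(n^{2/3})$, the second-order term is given instead by the lowest eigenvalue of a harmonic oscillator confined to a cone.

## 1. Introduction

A *state* of a unit of dimension $k\ge2$ is a positive semidefinite operator of trace 1 on $\mathbb C^k$. A state of $N$ units is such an operator on $(\mathbb C^k)^{\otimes N}$. A *measurement* is a measure $M$ with positive semidefinite values and total mass $I$. In the state $\omega$ its outcome has the distribution $\operatorname{tr}(\omega M(\cdot))$. The statistician chooses both the measurement and the estimator, so we may take the outcome to be the estimate.

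The *minimax risk* is the infimum, over all procedures, of the maximal risk. It is at most the maximal risk of any one procedure, and at least the smallest expected risk under any one prior distribution. We shall construct procedures and priors for which these bounds agree to the required order.

We write $\|f\|^2=\operatorname{tr}f^2$ for Hermitian matrices, $|x|$ for the Euclidean norm, $e_i$ for the basis vectors, and $\mathbf 1=\sum e_i$. Put
$$r_i=\frac{k+1}2-i\quad(i=1,\dots,k),\qquad D(x)=\prod_{i<j}(x_i-x_j).$$
The operator $F_{\nu\nu'}$ exchanges the units $\nu$ and $\nu'$. The operator $T_{ij}$ is the sum, over the $n$ sampled units, of the matrix $e_ie_j^*$ acting on that unit. Partitions have $k$ parts, some of which may be zero. Constants $C$ and those in $O(\cdot)$ may depend on $k$ and on fixed auxiliary objects, but not on $n$, $N$ or the lot.

We need the following classical facts (see [4]).

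**THEOREM 1.** (a) *Under the unitary group $U(k)$ and the permutations of the units,*
$$(\mathbb C^k)^{\otimes n}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal S_\lambda,\tag{1.1}$$
*where $\lambda$ runs over the partitions of $n$, both factors are irreducible, and*
$$\dim\mathcal U_\lambda=\frac{D(\lambda+r)}{D(r)},\qquad \dim\mathcal S_\lambda=\frac{n!\,D(\lambda+r)}{\prod_i(\lambda_i+k-i)!}.$$
*The highest weight of $\mathcal U_\lambda$ is $\lambda$, and the partial sums of any weight are at most those of $\lambda$.*

(b) *We have $\mathcal U_\lambda\otimes\mathbb C^k=\bigoplus_j\mathcal U_{\lambda+e_j}$. Under permutations fixing the last unit, $\mathcal S_\mu=\bigoplus_j\mathcal S_{\mu-e_j}$. Only terms indexed by partitions occur.*

(c) *The sum of $F_{\nu\nu'}$ over ordered pairs of distinct $\nu,\nu'\le n$ equals $\sum_i\lambda_i(\lambda_i+1-2i)$ on the summand $\lambda$. Consequently, $\Omega=\sum_{\nu\le n}F_{\nu,n+1}$ equals $\lambda_j-j+1$ on $\mathcal U_{\lambda+e_j}\subset\mathcal U_\lambda\otimes\mathbb C^k$.*

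Let $v_\lambda\in\mathcal U_\lambda$ be a unit vector of highest weight. *Keyl's measurement* [10] has outcomes $(\lambda,U)$, with $U\in U(k)$. On the summand $\lambda$ it is
$$\dim\mathcal U_\lambda\,(Uv_\lambda)(Uv_\lambda)^*\otimes I\;dU,$$
where $dU$ is the Haar probability measure.

## 2. Minimax estimation when a positive fraction of the lot remains

Suppose that a source has delivered $N$ quantum units. We select a set $S$ of $n<N$ of them, possibly at random, and apply a measurement $M_S$ whose outcome is a Hermitian matrix $f$. This uses up the sample, so what matters is the condition of the $m=N-n$ remaining units.

If the lot is in an unknown product state $\omega=\rho_1\otimes\dots\otimes\rho_N$, we define the risk by
$$R=\mathrm E\|f-\theta\|^2,\qquad\theta=\frac1m\sum_{\nu\notin S}\rho_\nu.\tag{2.1}$$
Let $V$ be the minimax risk over all product states.

For an arbitrary state $\omega$ we pose a prediction problem. Given a Hermitian $k\times k$ matrix $O$, let $\bar O$ be the average of its $m$ copies acting on the remaining units. Then $\operatorname{tr}fO$ is a forecast of the result of measuring $\bar O$. Summing the squared errors over an orthonormal basis $\{O_\alpha\}$ of Hermitian matrices gives the operator
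$$\mathcal L(f)=\sum_\alpha(\operatorname{tr}fO_\alpha-\bar O_\alpha)^2=\|f\|^2-2\bar f+\frac1{m^2}\sum_{\nu,\nu'\notin S,\ \nu\ne\nu'}F_{\nu\nu'}+\frac km.\tag{2.2}$$
Here we used $\sum O_\alpha\otimes O_\alpha=F_{12}$ and $\sum O_\alpha^2=kI$. Put
$$R^*=\mathrm E_S\int\operatorname{tr}\big[\omega\,(M_S(df)\otimes\mathcal L(f))\big]-\frac{k-1}m,$$
and let $V^*$ be the corresponding minimax risk over all states. For a product state, (2.2) gives
$$R^*=R+m^{-2}\,\mathrm E\sum_{\nu\notin S}(1-\operatorname{tr}\rho_\nu^2).$$
Hence $V\le V^*$.

We write
$$\gamma=\frac Nm,\qquad\varepsilon=\sqrt{\frac1n+\frac1m}=\sqrt{\frac\gamma n},\qquad H_\gamma(p)=\gamma(1-|p|^2)+2\sum_{i=1}^k(k-i)p_i.$$
Let $L\le k$ be the greatest integer with $L(L-1)<2\gamma$, and put
$$q_i=\frac1L+\frac{L+1-2i}{2\gamma}\quad(i\le L),\qquad q_i=0\quad(i>L).\tag{2.3}$$
The first $L$ partial derivatives of $H_\gamma$ at $q$ are equal, and the others are not larger. Thus, for every probability vector $p$,
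$$H_\gamma(p)\le h(\gamma)-\gamma|p-q|^2,\tag{2.4}$$
with equality if $L=k$, where
$$h(\gamma)=H_\gamma(q)=\gamma\Big(1-\frac1L\Big)+2k-L-1+\frac{L(L^2-1)}{12\gamma}.\tag{2.5}$$

A function $a=a(\lambda)\in\mathbb R^k$ determines a procedure: draw $S$ uniformly, apply Keyl's measurement, and report $f=U\operatorname{diag}(a)U^*$. Let $\phi$ be the continuous function which vanishes at $0,q_L,\dots,q_1$, has slope $+1$ on the middle half of each interval between consecutive points of this list, and has slope $-1$ elsewhere. We shall use
$$a_i=y_i+(1-\eta)\varepsilon\,\phi(y_i),\qquad y=\frac{\lambda+r}n,\qquad\eta=\Big(\frac{\gamma^3}n\Big)^{1/4}.\tag{2.6}$$

A random probability vector $p$ *generates* a prior distribution on product states as follows. Choose a Haar distributed $Q\in U(k)$ independently of $p$. Given $p$ and $Q$, assign to the units independent labels with distribution $p$. A unit with label $i$ receives the state $(Qe_i)(Qe_i)^*$.

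**THEOREM 2.** *Let $k\ge2$ and $\gamma_0>1$ be fixed. As $n\to\infty$, uniformly in $N>n$ with $\gamma\le\gamma_0$, both $V$ and $V^*$ are of the form*
$$\frac{h(\gamma)}n-\frac{2\varepsilon}n(1-|q|^2)+O(n^{-7/4}).\tag{2.7}$$
*Within this error, the procedure* (2.6) *is minimax, and the prior generated by the Dirichlet distribution with parameters $n\varepsilon q_1,\dots,n\varepsilon q_L$, with $p_i=0$ for $i>L$, is least favourable.*

*If $n/N$ is also bounded away from zero, then $V$ and $V^*$ differ by $O(n^{-7/4})$ from the minimax risk of the classical problem* [16] *with loss*
$$\sum_{i=1}^k\{c_i(f_i-U_i)^2+d_iX_i\},\qquad c_i=\frac1{m^2},\quad d_i=\frac{2(k-i)}{n^2},\tag{2.8}$$
*where $U_i$ and $X_i$ are the numbers of units of category $i$ in the lot and in the sample.*

The quantum problem contains no cost of sampling. The costs $d_i$ represent the error made in finding the eigenvectors. The number $L$ of categories in the prior is 2 for small sampling fractions. It increases by one as $n/N$ passes $2/3,\ 5/6,\ 9/10,\dots$, until it reaches $k$.

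The proof uses three lemmas, none of which assumes a bound on $\gamma$.

We begin with the risk of the procedure given by $a$. It is unchanged if we average $\omega$ over all permutations and take $S=\{1,\dots,n\}$. Assume that this has been done, and put $\sigma=\operatorname{tr}(\omega F_{12})\in[-1,1]$.

The projections defining (1.1) for the first $n$ and for the first $n+1$ units commute. Therefore $\omega$ determines a random pair of partitions $\lambda$ and $\mu=\lambda+e_J$. Besides $y$, introduce
$$z=\frac{\mu+r}n,\qquad u=z+\frac{k-1}{2n}\mathbf 1,\qquad p=\frac\mu{n+1}.$$
These four vectors differ by $O(1/n)$. The coordinates of $y$ and of $z$ decrease by steps of at least $1/n$. Theorem 1(c) gives
$$\mathrm E|y|^2=\sigma+\frac{k-\sigma}n+\frac{|r|^2}{n^2},\qquad\mathrm Ey_J=\sigma+\frac{k-1}{2n}.\tag{2.9}$$
A permutation invariant state is a multiple of the identity on the factor $\mathcal S_\mu$. Hence
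$$\pi_j:=\mathrm P(J=j\mid\mu)=\frac{\dim\mathcal S_{\mu-e_j}}{\dim\mathcal S_\mu}=\frac{nu_j}{n+1}\prod_{i\ne j}\Big(1-\frac1{n(z_j-z_i)}\Big).\tag{2.10}$$
The last expression vanishes when $\mu-e_j$ is not a partition.

We also have
$$\sum_j\pi_jB_j\le\sum_jp_jB_j\qquad\text{whenever }B_1\ge\dots\ge B_k.\tag{2.11}$$
To see this, measure the last unit of the state $v_\mu v_\mu^*\otimes I/\dim\mathcal S_\mu$ in the basis $\{e_i\}$. This state is permutation invariant and has weight $\mu$, so the result is $i$ with probability $p_i$. The state is also a mixture, with weights $\pi_j$, of states whose first $n$ units lie in the summand $\mu-e_j$. In the $j$-th of these, the result $i$ is possible only if $\mu-e_i$ is a weight of $\mathcal U_{\mu-e_j}$. This forces $i\le j$, and (2.11) follows.

**LEMMA 1.** *If $a_1\ge\dots\ge a_k$ for every $\lambda$, then*
$$R^*\le\mathrm E\Big\{|a|^2-2a_J+\frac2n\sum_{i>J}\frac{a_J-a_i}{y_J-y_i}\Big\}+\sigma+\frac{1-\sigma}m.$$

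**Proof.** Let $\Theta=\int M(df)\otimes f$, acting on the first $n+1$ units. By (2.2),
$$R^*=\mathrm E|a|^2-2\operatorname{tr}(\omega\Theta)+\sigma+\frac{1-\sigma}m.$$
Fix $\lambda$ and $j$ such that $\lambda+e_j$ is a partition. Let $\kappa_{ij}$ be the squared length of the projection of $v_\lambda\otimes e_i$ onto $\mathcal U_{\lambda+e_j}$. The operator $\Theta$ acts trivially on $\mathcal S_\lambda$ and commutes with $U(k)$, so it is a scalar $\bar a_j$ on $\mathcal U_{\lambda+e_j}$. Taking the trace, we get
$$\bar a_j=\frac{\dim\mathcal U_\lambda}{\dim\mathcal U_{\lambda+e_j}}\sum_ia_i\kappa_{ij}.$$
For $a=\mathbf 1$ we have $\Theta=I$. Thus $\bar a_j=\sum_ia_i\kappa_{ij}/\sum_i\kappa_{ij}$, and we obtain the case $l=k$ of the formula
$$\sum_{i\le l}\kappa_{ij}=\begin{cases}0&(l<j),\\[2pt]\displaystyle\prod_{i\le l,\ i\ne j}\Big(1+\frac1{n(y_j-y_i)}\Big)&(l\ge j).\end{cases}\tag{2.12}$$

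For $l<k$, the vector $v_\lambda$ generates an irreducible $U(l)$-module $\mathcal U'$ with highest weight $(\lambda_1,\dots,\lambda_l)$. By the bound on weights, $T_{ii'}$ annihilates $\mathcal U'$ if $i\le l<i'$. Since
$$\Omega(v\otimes e_i)=\sum_{i'}T_{ii'}v\otimes e_{i'},$$
the operator $\Omega$ preserves $\mathcal U'\otimes\mathbb C^l$ and coincides there with its analogue for $U(l)$. The distinct eigenvalues $\lambda_j-j+1$ identify the summands for both groups. Hence (2.12) follows from the case already proved, applied to $U(l)$.

By (2.12), $\kappa_{ij}=0$ for $i<j$. For $i>j$ we have $\kappa_{ij}=\sum_{l<i}\kappa_{lj}/(n(y_j-y_i))$. Therefore
$$a_j-\bar a_j\le\sum_{i>j}\frac{a_j-a_i}{n(y_j-y_i)}.$$
Since $\operatorname{tr}(\omega\Theta)=\mathrm E\bar a_J$, the lemma is proved. ∎

For a map $t:\mathbb R^k\to\mathbb R^k$ write
$$t[i,j](x)=\frac{t_i(x)-t_j(x)}{x_i-x_j}.$$
If $a=y+t(y)$ is non-increasing, Lemma 1 and (2.9) give
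$$nR^*\le\gamma(1-\sigma)+\frac{|r|^2}n+\mathrm E\Big\{n|t(y)|^2+2(k-J)+2n\langle y-e_J,t(y)\rangle+2\sum_{i>J}t[J,i](y)\Big\}.\tag{2.13}$$

Suppose now that $t$ commutes with permutations of the coordinates, and that $|t(0)|$ and the Lipschitz constant of $t$ are at most $K\varepsilon$, with $K$ fixed. Exchanging $x_i$ and $x_j$ shows that $|t[i,j]|\le K\varepsilon$. Where $x_i=x_j$, we may give $t[i,j]$ any value obeying this bound. Put $y^j=z-e_j/n$ and
$$G_j=n\langle y^j-e_j,\,t(y^j)-t(z)\rangle+\sum_{i>j}t[j,i](y^j).$$
For a non-empty set $I$ of indices, let
$$\Phi[I]=\sum_{j\in I}\frac{u_jt_j(z)}{\prod_{i\in I\setminus\{j\}}(z_j-z_i)}$$
be the divided difference of the values $u_jt_j(z)$ at the nodes $z_j$. Put $\Phi_l=\max_{|I|=l}|\Phi[I]|$, with $\Phi_l=0$ for $l>k$. The recursion for divided differences gives $\Phi_{l+1}\le2n\Phi_l$.

**LEMMA 2.** *Under these assumptions, for all sufficiently small $\varepsilon$ and every lot,*
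$$nR^*\le\max_\mu\Big\{H_\gamma(p)+n|t(z)|^2+2\sum_jp_jG_j+\sum_{i<j}(u_i+u_j)\,t[i,j](z)+\frac{C\Phi_3}n\Big\}+C\varepsilon^2.\tag{2.14}$$

**Proof.** For small $\varepsilon$ the vector $a$ is non-increasing, so (2.13) applies. By (2.9),
$$\gamma(1-\sigma)=\gamma\,\mathrm E(1-|p|^2)+O(\varepsilon^2).$$
Also $n|t(y)|^2=n|t(z)|^2+O(\varepsilon^2)$. The other terms in the braces of (2.13) add up to
$$2(k-J+G_J)+2\langle nz-(n+1)e_J,\,t(z)\rangle.$$

Since $G_j=O(\varepsilon)$, the sequence $k-j+G_j$ decreases. By (2.11), the mean of $k-J+G_J$ given $\mu$ is at most $\sum_jp_j(k-j+G_j)$.

Expanding the product in (2.10), we find that the mean of the scalar product given $\mu$ is
$$-\frac{k-1}2\sum_jt_j(z)+\sum_{|I|\ge2}(-n)^{2-|I|}\Phi[I].$$
The terms with $|I|\ge3$ are $O(\Phi_3/n)$. For the others we use
$$\Phi[\{i,j\}]=\tfrac12(u_i+u_j)\,t[i,j](z)+\tfrac12\big(t_i(z)+t_j(z)\big).\tag{2.15}$$
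The multiples of $\sum t_j(z)$ cancel, and (2.14) follows. ∎

We turn to the expected risk. Here $p$ denotes a random probability vector generating a prior, and $\Sigma(p)=\operatorname{diag}(p)-pp^{\mathsf T}$. Assume that a square integrable vector $\zeta(p)$ satisfies
$$\mathrm E\{\varphi(p)\zeta(p)+\Sigma(p)\nabla\varphi(p)\}=0\qquad\text{for all polynomials }\varphi.\tag{2.16}$$
Let $\mathcal G$ be a Borel set on which $p_i>p_j$ whenever $i<j$ and $p_i>0$. Put
$$b(p)=\sum_{i<j,\ p_i>0}\frac{p_i}{p_i-p_j}(e_i-e_j)\quad\text{on }\mathcal G,\qquad b(p)=0\quad\text{elsewhere},$$
and assume that $b$ is bounded.

**LEMMA 3.** *For $0\le c\le1$ and every procedure, the average $\bar R$ of the risk* (2.1) *under this prior satisfies*
$$n\bar R\ge\mathrm E\Big\{H_\gamma(p)-(1-c)^2H_1(p)-\frac{c^2}n|\zeta-2b|^2\Big\}-2k\,\mathrm P(p\notin\mathcal G).\tag{2.17}$$

**Proof.** We may fix $S$. Replacing $f$ by the nearest state does not increase the loss, so we may assume that $f$ is bounded. Put $P=\operatorname{diag}(p)$ and $\rho=QPQ^*$.

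Given $p$ and $Q$, the sample is in the state $\rho^{\otimes n}$. Moreover, $\theta$ is then independent of $f$, with mean $\rho$ and total variance $(1-|p|^2)/m$. With $B=Q^*fQ$ and $\xi_i=B_{ii}-p_i$, it follows that
$$\bar R=\mathrm E\Big\{|\xi|^2+2\sum_{i<j}|B_{ij}|^2+\frac{1-|p|^2}m\Big\}.\tag{2.18}$$

Fix $p\in\mathcal G$ and $i<j$ with $p_i>0$, and let $\mathrm E_p$ denote expectation given $p$. The integral
$$\iint(Q^*fQ)_{ij}\operatorname{tr}\big[(QPQ^*)^{\otimes n}M(df)\big]\,dQ$$
is unchanged when $Q$ is replaced by $Qe^{\tau Y}$ with $Y$ skew-Hermitian. Differentiate at $\tau=0$. The derivatives of $B$ and $\rho$ are $[B,Y]$ and $Q[Y,P]Q^*$. The resulting identity is complex linear in $Y$, so it also holds for $Y=e_ie_j^*$. Writing $M_Q=(Q^*)^{\otimes n}MQ^{\otimes n}$, we obtain
$$\mathrm E_p(B_{ii}-B_{jj})=\frac{p_i-p_j}{p_i}\iint B_{ij}\operatorname{tr}\big[P^{\otimes n}T_{ij}M_Q(df)\big]\,dQ.$$

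For every positive semidefinite $M'$, the Schwarz inequality gives
$$|\operatorname{tr}(P^{\otimes n}T_{ij}M')|^2\le\operatorname{tr}(P^{\otimes n}M')\,\operatorname{tr}(T_{ji}P^{\otimes n}T_{ij}M').$$
Apply this to the density of $M_Q$ with respect to its trace, and then apply the Schwarz inequality to the integral. Since $\operatorname{tr}(T_{ji}P^{\otimes n}T_{ij})=np_i$, we get
$$n\,\mathrm E_p|B_{ij}|^2\ge p_i\Big(1+\frac{\mathrm E_p(\xi_i-\xi_j)}{p_i-p_j}\Big)^2.$$
Using $x^2\ge2cx-c^2$ and summing, we obtain
$$2n\sum_{i<j}\mathrm E|B_{ij}|^2\ge2(2c-c^2)\,\mathrm E\sum_i(k-i)p_i+4c\,\mathrm E\langle\xi,b\rangle-2k\,\mathrm P(p\notin\mathcal G).\tag{2.19}$$

Let $X$ be the vector of label counts in the sample. Given $p$, it is multinomial, and $B$ is independent of $p$ given $X$. Formula (2.16), applied to monomials of degree $n$, says that
$$\mathrm E(X-np+\zeta\mid X)=0.$$
Applied to $\varphi=p_i$, it gives $\mathrm E\langle p,\zeta\rangle=-\mathrm E(1-|p|^2)$. Thus, for $Z=X-np+\zeta-2b$,
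$$\mathrm E\langle\xi,Z\rangle=\mathrm E(1-|p|^2)-2\mathrm E\langle\xi,b\rangle,\qquad\mathrm E|Z|^2=n\mathrm E(1-|p|^2)+\mathrm E|\zeta-2b|^2.$$
Substitute (2.19) and the inequality $n|\xi|^2\ge2c\langle\xi,Z\rangle-c^2|Z|^2/n$ into (2.18). The terms containing $\langle\xi,b\rangle$ cancel, which leaves (2.17). ∎

**Proof of Theorem 2.** We first bound the risk of (2.6). For later use we assume only that $\eta$ is small. Note that $\varepsilon\le\varepsilon\gamma=\eta^2$.

Apply Lemma 2 to $t_i(x)=\beta\phi(x_i)$, where $\beta=(1-\eta)\varepsilon$, taking $t[i,j]=0$ at ties. Fix $\mu$, and put $\delta=|p-q|+1/n$, where again $p=\mu/(n+1)$. Let $x$ be $z$ or one of the vectors $y^j$. Since $\phi$ is 1-Lipschitz and vanishes at every $q_i$,
$$|\phi(x_i)|\le|x_i-q_i|\le C\delta,\qquad n|t(z)|^2\le\gamma(1-\eta)|p-q|^2+C\varepsilon^2.$$

By (2.3), $q_i+q_j\le\gamma|q_i-q_j|$ for all $i\ne j$. Hence $|x_i|+|x_j|\le\gamma|x_i-x_j|+C\gamma\delta$, and therefore
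$$(|x_i|+|x_j|)\,|t[i,j](x)|\le C\varepsilon\gamma\delta.\tag{2.20}$$
By (2.15) and $\Phi_3/n\le2\Phi_2$, the last two terms in the braces of (2.14) are $O(\varepsilon\gamma\delta)$.

The slope of $\phi$ is $-1$ within distance $q_j/(4\gamma)$ of $q_j$. So the difference quotient $n(\phi(z_j)-\phi(z_j-1/n))$ equals $-1$ unless $q_j\le C\gamma\delta$, and in that case $p_j=O(\gamma\delta)$. The first term of $G_j$ is this quotient multiplied by $\beta(1-y_j^j)$. Together with (2.20), this gives
$$\sum_jp_jG_j=-\beta(1-|q|^2)+O(\varepsilon\gamma\delta).$$

By (2.4), the expression in the braces of (2.14) is at most
$$h(\gamma)-2\beta(1-|q|^2)-\gamma\eta|p-q|^2+C\varepsilon\gamma|p-q|+C\varepsilon^2.$$
The sum of the two terms containing $|p-q|$ is at most $C^2\varepsilon^2\gamma/(4\eta)=C^2\varepsilon\eta/4$. Thus, for every lot,
$$nR^*\le h(\gamma)-2\varepsilon(1-|q|^2)+O(\varepsilon\eta).\tag{2.21}$$
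If $\gamma\le\gamma_0$, the remainder is $O(n^{-3/4})$.

Now let $p$ have the stated Dirichlet distribution. The formula for its moments shows that (2.16) holds with $\zeta=n\varepsilon(q-p)$, and that
$$\mathrm Ep=q,\qquad\mathrm E|p-q|^2=\frac{1-|q|^2}{n\varepsilon+1},\qquad\mathrm E|p-q|^4=O\big((n\varepsilon)^{-2}\big).$$
Let $\mathcal G$ be the set where $|p-q|\le1/(4\gamma)$ and $p_i=0$ for $i>L$. Then $b=O(1)$ and $\mathrm P(p\notin\mathcal G)=O(1/n)$. Moreover,
$$\mathrm EH_\gamma(p)\ge h(\gamma)-\varepsilon(1-|q|^2),\qquad\frac1n\mathrm E|\zeta-2b|^2\le\varepsilon(1-|q|^2)+O(n^{-3/4}).$$
Lemma 3 with $c=1$ gives a lower bound matching (2.21). This proves (2.7) and the assertions about the procedure and the prior.

Finally, substitute (2.8) into Theorem 2 of [16], and put
$$\gamma'=\frac{n\gamma^2}{\big(1+\sqrt{n(N-1)/m}\big)^2}=\gamma-2\varepsilon+O(1/n).$$
The hypothesis of that theorem becomes $\gamma'>1$. It holds for large $n$ if $n/N$ is bounded away from zero. The minimax risk computed in its proof becomes $h(\gamma')/n$. The derivative $h'(\gamma)=1-|q|^2$ is Lipschitz, so this value is also of the form (2.7). ∎

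## 3. Minimax estimation for a lot of arbitrary size

When nearly all of the lot is examined, the spacing $1/\gamma$ between the numbers $q_i$ becomes small. For $m$ of order $n^{2/3}$ it is comparable with the spread $(n\gamma)^{-1/4}$ of the prior, and the second term of (2.7) has to be modified.

In the hyperplane $\mathbb R^k_0=\{x:\sum x_i=0\}$ consider the cone $\mathcal C=\{x_1>\dots>x_k\}$. For $g\ge0$ put
$$\Lambda(g)=\inf\int_{\mathcal C}\big(|\nabla\psi|^2+|x-gr|^2\psi^2\big)\,dx,\tag{3.1}$$
where $\psi$ is smooth, has compact support in $\mathcal C$, and satisfies $\int\psi^2=1$. Equivalently, $\Lambda(g)$ is the lowest Dirichlet eigenvalue of $-\Delta+|x|^2$ in $\mathcal C-gr$.

The cones $\mathcal C-gr$ increase to $\mathbb R^k_0$, so $\Lambda$ is non-increasing and tends to $\Lambda(\infty)=k-1$. By Minkowski's inequality, $\sqrt\Lambda$ is Lipschitz. For $g=0$ the positive eigenfunction is $D(x)e^{-|x|^2/2}$, because $D$ is harmonic and homogeneous. Hence $\Lambda(0)=k^2-1$.

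**THEOREM 3.** *Let $k\ge2$ be fixed, and put $g=(k/2)^{1/2}(n/\gamma^3)^{1/4}$. As $n\to\infty$, uniformly in all $N>n$, both $V$ and $V^*$ are of the form*
$$\frac{h(\gamma)}n-\frac{2\varepsilon-\varepsilon^2}n\Big\{1-|q|^2+\frac{\Lambda(g)-k+1}k\Big\}+o\Big(\frac\varepsilon n\Big).\tag{3.2}$$

**Proof.** It suffices to prove (3.2) along a subsequence of every sequence with $n\to\infty$. For bounded $\gamma$ it follows from Theorem 2. We may therefore assume that $\gamma\to\infty$, that $g\to g_0\in[0,\infty]$, and that $m$ either tends to infinity or is constant. Then, for large $n$, we have $L=k$ and $q=\mathbf 1/k+r/\gamma$. The braces in (3.2) tend to $\Lambda(g_0)/k$. Put
$$w=\Big(\frac2{kn\varepsilon}\Big)^{1/2},\qquad A=\frac{k^2-1}k.$$
Then $w\to0$, $nw\to\infty$, $\gamma w^2=2\varepsilon/k$ and $g=1/(\gamma w)$.

*The upper bound for $g_0=\infty$.* Here $\eta\to0$ and $\varepsilon\to0$, so the bound is given by (2.21).

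*The upper bound for $g_0<\infty$ and $m\to\infty$.* Let $s$ be a smooth vector field on $\mathbb R^k_0$ which commutes with permutations. Let $x'$ be $x$ with the coordinates $i$ and $j$ exchanged. Then $s_j(x)=s_i(x')$, so
$$s[i,j](x)=\int_0^1(\partial_i-\partial_j)s_i\big(x'+\tau(x-x')\big)\,d\tau.$$
Thus $s[i,j]$ extends smoothly to ties. Define
$$\mathcal Ds=\operatorname{div}s+2\sum_{i<j}s[i,j].$$
Given $\delta>0$, we construct such a field with compact support for which
$$|s|^2+\mathcal Ds\le|x-g_0r|^2-\Lambda(g_0)+3\delta\qquad(x\in\mathcal C).\tag{3.3}$$

On the Euclidean space of traceless Hermitian matrices put $W=|x-g_0r|^2$, where $x$ is the decreasing vector of eigenvalues. The function $W-|x|^2$ is Lipschitz. Convolving it with a radial mollifier, we obtain a smooth, unitarily invariant $W_1$ with $|W_1-W|\le\delta$.

Since $W_1$ tends to infinity, the operator $-\Delta+W_1$ has a simple lowest eigenvalue $\Lambda_1$, with a positive square integrable eigenfunction $\Psi$ ([15], Chapter XIII). The function $\Psi$ is smooth by elliptic regularity, and unitarily invariant by simplicity. We regard it as a symmetric function on $\mathbb R^k_0$.

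In terms of the eigenvalues, the volume element is proportional to $D^2dx$, and the Laplacian of $\Psi$ is $\mathcal D\nabla\Psi=D^{-1}\Delta(D\Psi)$. Hence $\psi=D\Psi$ is square integrable on $\mathcal C$, vanishes on its boundary, and solves $(-\Delta+W_1)\psi=\Lambda_1\psi$. For a smooth cutoff $\chi$ with compact support, integration by parts gives
$$\int_{\mathcal C}\big(|\nabla(\chi\psi)|^2+W_1\chi^2\psi^2\big)=\int_{\mathcal C}\big(\Lambda_1\chi^2+|\nabla\chi|^2\big)\psi^2.$$
The function $\chi\psi$ belongs to $H_0^1(\mathcal C)$. Letting $\chi$ increase to 1, with gradient tending uniformly to zero, we get $\Lambda(g_0)\le\Lambda_1+\delta$.

The field $s_0=\nabla\log\Psi$ satisfies $|s_0|^2+\mathcal Ds_0=W_1-\Lambda_1$. Choose a smooth radial function $\vartheta$ with $|\nabla\vartheta|^2\le\delta$ which equals 0 on a ball containing $\{W_1<\Lambda_1\}$ and equals $\pi/2$ outside a larger ball. For $s=s_0\cos^2\vartheta$ we have
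$$|s|^2+\mathcal Ds=(W_1-\Lambda_1)\cos^2\vartheta+|\nabla\vartheta|^2-|s_0\sin\vartheta\cos\vartheta+\nabla\vartheta|^2\le W_1-\Lambda_1+\delta.$$
This proves (3.3).

Let $\Pi$ be the orthogonal projection onto $\mathbb R^k_0$. Since $\varepsilon\to0$, we can apply Lemma 2 to
$$t(y)=\varepsilon w\,s(\Pi y/w).$$
Put $x=\Pi z/w\in\mathcal C$. By the equality in (2.4),
$$H_\gamma(p)+n|t(z)|^2=h(\gamma)+\frac{2\varepsilon}k\big(|s(x)|^2-|x-gr|^2\big)+O(\varepsilon^2).$$

The other terms in the braces of (2.14) vanish unless $x$ lies in a fixed ball. There all coordinates of $p$, $u$ and $y^j$ are $1/k+O(w)$. Using Taylor's formula, $nw\to\infty$ and $\langle s,\mathbf 1\rangle=0$, we obtain, uniformly in $\mu$,
$$2\sum_jp_jG_j=\frac{2\varepsilon}k\Big(\operatorname{div}s+\sum_{i<j}s[i,j]\Big)(x)+o(\varepsilon),$$
$$\sum_{i<j}(u_i+u_j)\,t[i,j](z)=\frac{2\varepsilon}k\sum_{i<j}s[i,j](x)+o(\varepsilon).$$

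The function $t[i,j]$ has Lipschitz constant $O(\varepsilon/w)$. For distinct $i,j,l$, exchanging $z_i$ and $z_l$ turns it into $t[l,j]$. The second divided differences of the values $t_j(z)$ are therefore $O(\varepsilon/w)$. Since $u_j-z_j$ does not depend on $j$, Leibniz's rule gives
$$\Phi_3/n=O(\varepsilon/(nw))=o(\varepsilon).$$
It follows that
$$nV^*\le h(\gamma)+\frac{2\varepsilon}k\sup_{x\in\mathcal C}\big\{|s|^2+\mathcal Ds-|x-gr|^2\big\}+o(\varepsilon).$$
Since $s$ has compact support and $g\to g_0$, (3.3) bounds the supremum by $-\Lambda(g_0)+3\delta+o(1)$. As $\delta$ is arbitrary, the required upper bound follows.

*The upper bound for constant $m$.* Here $g_0=0$ and $\varepsilon\to m^{-1/2}$. Use (2.13) with
$$t(y)=-\beta(y-\mathbf 1/k),\qquad\beta=\varepsilon(1-n^{-1/2})\le1.$$
Put $\tau=\mathrm E|y-\mathbf 1/k|^2$. By (2.9),
$$nR^*\le\gamma\Big(1-\frac1k\Big)-(\gamma-n\beta^2)\tau+(\varepsilon^2-2\beta)(k-\sigma)+\beta(k-1)+2(1-\beta)\mathrm E(k-J)+O(1/n).$$
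From (2.9) and (2.11) we also have
$$k-\sigma=A-\tau+O(1/n),\qquad2\mathrm E(k-J)\le k-1+C\sqrt\tau+O(1/n).$$
Since $\gamma-n\beta^2\to\infty$, the terms containing $\tau$ contribute at most $o(1)$, uniformly over the lots. By (2.5),
$$nV^*\le h(\gamma)-(2\varepsilon-\varepsilon^2)A+o(1),$$
which is the upper bound in (3.2).

*The lower bound.* If $m\to\infty$, put $c=1$. If $m$ is constant, fix any $c\in(0,1]$. In both cases $g'=g/\sqrt c$ tends to $g_0$.

Fix a smooth $\psi$ with $\int\psi^2=1$ and compact support in $\mathcal C-g_0r$. For $g_0=\infty$ this set means $\mathbb R^k_0$. Let $x$ have density $\psi^2$, and consider the prior generated by
$$p=q+\sqrt c\,wx=\mathbf 1/k+\sqrt c\,w(x+g'r).$$
For large $n$, the successive differences of the coordinates of $x+g'r$ are positive and bounded away from zero. Also $p\to\mathbf 1/k$ uniformly. Thus we may take for $\mathcal G$ the whole support of the distribution of $p$.

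Integration by parts in the hyperplane $\sum p_i=1$ gives (2.16) with
$$\zeta=\frac2{\sqrt c\,w}\,\Sigma(p)\frac{\nabla\psi}\psi+\mathbf 1-kp.$$
Uniformly on the support,
$$\Sigma(p)=\frac\Pi k+o(1),\qquad H_1(p)=A+o(1),\qquad b=\frac{\nabla\log D(x+g'r)+o(1)}{k\sqrt c\,w}.$$
Since $D$ is harmonic, another integration by parts gives
$$\int|\nabla\psi-\psi\nabla\log D(x+g'r)|^2\,dx=\int|\nabla\psi|^2\,dx.$$
Consequently,
$$\frac{c^2}n\mathrm E|\zeta-2b|^2=\frac{2c\varepsilon}k\Big(\int|\nabla\psi|^2+o(1)\Big),\qquad\mathrm EH_\gamma(p)=h(\gamma)-\frac{2c\varepsilon}k\int|x|^2\psi^2.$$
Lemma 3 now yields
$$nV\ge h(\gamma)-\frac{2c\varepsilon}k\Big(\int\big(|\nabla\psi|^2+|x|^2\psi^2\big)+o(1)\Big)-(1-c)^2\big(A+o(1)\big).$$

The integral can be made arbitrarily close to $\Lambda(g_0)$. If $m\to\infty$, then $c=1$ and $\varepsilon\to0$, and the lower bound in (3.2) follows. If $m$ is constant, then $\Lambda(g_0)=kA$, and we let $c$ approach $1-m^{-1/2}$. The limit of $2c\varepsilon+(1-c)^2$ then approaches that of $2\varepsilon-\varepsilon^2$, which gives the lower bound in this case too. Since $V\le V^*$, the theorem is proved. ∎

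In particular, if $n^{2/3}\ll m\ll n$, the braces in (3.2) tend to $(k-1)/k$. If $m\ll n^{2/3}$, they tend to a value $k+1$ times as large. In the transition range $m\asymp n^{2/3}$, the second-order term has order $n^{-4/3}$.

## 4. Remarks

Theorems 2 and 3 are asymptotic in $n$ and keep $k$ fixed. Lemma 1 also gives a bound valid for all $k$, $n$ and $m$. Taking $a=\lambda/n$ and using (2.9), we get
$$nR^*\le\gamma(1-\sigma)+2\mathrm E(k-J)+2\mathrm E\big(r_J-\langle\lambda,r\rangle/n\big).$$
The last term is non-positive by (2.11) with $B=r$. Hence $V^*\le2k/n+2/m$. For an entangled lot, let $\theta$ be the mean state of the remaining units conditional on $S$ and on the outcome. Jensen's inequality in (2.2) then gives
$$\mathrm E\|f-\theta\|^2\le\frac{2k}n+\frac{k+1}m.$$
Thus $n=m=O(k^2/\delta^2)$ units suffice for an expected trace norm error at most $\delta$, with no assumption on the source.

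The classical problem goes back to Hodges and Lehmann [7], Steinhaus [17] and Trybuła [18]. Rutkowska [16] added costs depending on the category. Her rule for selecting $L$ categories and her prior distribution are the models for (2.3) and for the prior in Theorem 2. Wilczyński [19] treated general quadratic losses, and Jokiel-Rokita [8] treated prediction.

For identical copies of one quantum state, O'Donnell and Wright [13] bounded the risk of Keyl's estimator by $(4k-3)/n$. Pelecanos, Spilecki and Wright [14] constructed an unbiased version and calculated its moments by means of Clebsch–Gordan coefficients. Formula (2.12) is a known identity for such coefficients, included with a proof for completeness. The local asymptotic normality theory of Kahn and Guţă [9] and of Lahiry and Nussbaum [11] gives the local risk $H_1(p)/n$ for identical copies of a state whose positive eigenvalues $p_i$ are distinct. This suggests the leading term of (2.7). It does not cover arbitrary lots, coinciding eigenvalues or the second-order term.

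Without independence, Christandl and Renner [2] obtained confidence regions, and Fawzi, Kueng, Markham and Oufkir [3] obtained bounds on the sample size. Conditional limit theorems for highest-weight measurements on permutation invariant states are studied in [21]. We know of no earlier determination of the sharp minimax risk for the remainder of a finite quantum lot.

Lemma 3 combines the right logarithmic derivative argument of Yuen and Lax [20] with the van Trees method [5], which Gill and Massar [6] used in quantum estimation. The connection between second-order minimax risks and Dirichlet eigenvalues is due to Levit [12] and Bickel [1].
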